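# Three Components Make Light Schrödinger Bridges Hard to Learn with Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Light Schrödinger Bridge (LightSB) solver fits a Gaussian mixture potential to unpaired samples. Its analysis controls the approximation and statistical errors and sets the optimization error to zero. Since mixtures of a fixed number of Gaussians can be learned in polynomial time, one may hope to remove this assumption when the true potential has few components. We show that this fails for statistical query (SQ) algorithms. For every small noise level $\epsilon$ and every dimension $D\ge 1/\epsilon$, we construct bridges whose potentials have exactly three components, with well-conditioned non-diagonal covariances, and whose sources are unknown to the learner. The global minimizer of the LightSB objective learns them from polynomially many samples. An SQ learner, whatever model it fits, has KL error at least $\epsilon^{-1/3}$ unless it uses $e^{\Omega(\sqrt D)}$ queries or tolerance $D^{-\Omega(\sqrt{\log(1/\epsilon)})}$. With four components, the exponent $\sqrt{\log(1/\epsilon)}$ becomes $\log(1/\epsilon)$. The key step is a planar bridge that moves mass while changing no low-order moment relative to Brownian motion.

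## 1 Introduction

The Schrödinger Bridge (SB) problem asks for the process closest to Brownian motion among those that connect two given distributions. In applications to unpaired translation and single-cell data, the two distributions are sampled separately. Korotin, Gushchin & Burnaev (2024) proposed LightSB, a solver that models one Schrödinger potential by a mixture of $K$ Gaussians and minimizes an explicit objective by gradient descent.

They identify three sources of error. The *approximation error* vanishes as $K$ grows (their Theorem 3.4). The *statistical error* decays at a parametric rate (their Theorem A.1). The *optimization error* is assumed to be zero. Later work has sharpened the first two bounds, again for global minimizers (§4).

We ask whether an efficient algorithm can achieve such guarantees in the most favorable case, where the true potential is itself a mixture of a constant number of Gaussians. The analogy with density estimation suggests that it can. For fixed $K$, Gaussian mixtures are learnable in polynomial time by the method of moments (Moitra & Valiant, 2010; Belkin & Sinha, 2010). We show that the analogy breaks down at $K=3$. Our **main contributions** are:

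1. We prove a superpolynomial SQ lower bound for learning three-component bridges with full covariances and an unknown source, in the regime $\epsilon\to0$, $D\ge1/\epsilon$. It applies to learners with arbitrary output models. For four components and $\epsilon=1/D$, the bound is $D^{\Omega(\log D)}$ (§3.1).
2. We show that the empirical risk minimizer learns the same bridges from $\mathrm{poly}(D,1/\epsilon)$ samples, so the obstacle is computational (§3.1).
3. We construct planar three-component bridges that are far from the prior, although both marginals agree with those of a Brownian motion in any prescribed number of moments, provided $\epsilon$ is small enough (§3.2, §3.3).

## 2 Background: Light Schrödinger Bridges

We write $\mathcal N(\cdot|r,S)$ for the Gaussian density. The letters $C,c$ denote positive absolute constants.

**Entropic transport and SB.** Let $p_0,p_1$ be densities on $\mathbb R^D$ with finite second moments and entropies. The entropic optimal transport (EOT) plan $\pi^*$ minimizes
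$$\int\tfrac12\|x-y\|^2\,d\pi+\epsilon\,\mathrm{KL}(\pi\|p_0\times p_1)$$
over couplings of $p_0$ and $p_1$. The SB with Wiener prior of volatility $\epsilon$ is obtained by joining the endpoints $(x,y)\sim\pi^*$ with Brownian bridges (Léonard, 2014).

**The LightSB model.** For $\theta=\{\alpha_k,r_k,S_k\}_{k=0}^{K-1}$, the adjusted potential is $v_\theta(y)=\sum_k\alpha_k\mathcal N(y|r_k,\epsilon S_k)$. It defines the plan $\pi_\theta(x,y)=p_0(x)\pi_\theta(y|x)$, where
$$\pi_\theta(y|x)=\frac{e^{\langle x,y\rangle/\epsilon}v_\theta(y)}{c_\theta(x)}=\sum_k\frac{\widetilde\alpha_k(x)}{c_\theta(x)}\,\mathcal N(y|r_k+S_kx,\epsilon S_k),\tag{1}$$
$$\widetilde\alpha_k(x)=\alpha_k\exp\Big(\frac{x^\top S_kx+2r_k^\top x}{2\epsilon}\Big),\qquad c_\theta=\sum_k\widetilde\alpha_k .$$
The solver minimizes the empirical version $\widehat{\mathcal L}$ of
$$\mathcal L(\theta)=\mathbb E_{p_0}\log c_\theta-\mathbb E_{p_1}\log v_\theta=\mathcal L^*+\mathrm{KL}(\pi^*\|\pi_\theta),\tag{2}$$
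where $\mathcal L^*$ does not depend on $\theta$ (Korotin et al., 2024, Propositions 3.1 and 3.2). We use the parameter class
$$\Theta_K=\big\{\theta:\ \|r_k\|\le1,\ \ \tfrac12I\preceq S_k\preceq I,\ \ |\log\alpha_k|\le1/\epsilon\big\}.$$
We call $(p_0,p_1)$ **$K$-light** if $\pi^*=\pi_\theta$ for some $\theta\in\Theta_K$.

**Computational setup.** We use the SQ model of Kearns (1998), with access to each marginal.

> A query consists of an index $i\in\{0,1\}$ and a measurable function $\psi$ with $|\psi(x)|\le1+\|x\|^2/D$. An oracle of tolerance $\tau$ returns any number within $\tau$ of $\mathbb E_{p_i}\psi$. The learner may be adaptive and randomized. It outputs an arbitrary Markov kernel $\widehat\pi(\cdot|x)$, and its error is $\mathrm{KL}(\pi^*\|p_0\widehat\pi)$.

The true source appears in $p_0\widehat\pi$, so the learner is not asked to estimate $p_0$. By data processing, a lower bound on this error also holds for the path-space KL error of a learned process started from $p_0$.

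Queries are usually required to be bounded. We allow quadratic growth so that each coordinate of $\nabla\mathcal L(\theta)$ is a difference of two rescaled queries. The scale is polynomial when $r_k,S_k,S_k^{-1}$ are polynomially bounded. The model thus contains gradient methods for (2) that tolerate small gradient errors, with any number of components and restarts. It also contains the method of moments.

## 3 Hardness of Light Schrödinger Bridges

In §3.1 we state the main result. In §3.2 and §3.3 we build the planar example behind it. All proofs are in Appendix A.

### 3.1 A Gap Between Estimation and Computation

Theorem A.1 of Korotin et al. (2024) assumes compact supports and leaves its constants unspecified. We first record a version with polynomial constants that applies to our examples.

**Proposition 3.1 (Polynomially many samples suffice).** *Let $\epsilon\le1$, and let $(p_0,p_1)$ be $K$-light with $\mathbb E_{p_i}\|x\|^4\le4D^2$. Let $\widehat\theta$ minimize $\widehat{\mathcal L}$ over $\Theta_K$, given $N$ samples from $p_0$ and $M$ from $p_1$. Then*
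$$\mathbb E\,\mathrm{KL}(\pi^*\|\pi_{\widehat\theta})\le\frac{CKD^2}{\epsilon}\Big(\frac1{\sqrt N}+\frac1{\sqrt M}\Big).$$

Let $\mathcal U$ be the set of $D\times2$ matrices with orthonormal columns, equipped with the uniform distribution. Put
$$\ell_3=\sqrt{\log(1/\epsilon)},\qquad \ell_4=\log(1/\epsilon).$$

**Theorem 3.2 (SQ lower bound for three and four components).** *There are absolute constants $c,\epsilon_0>0$ with the following property. For $K\in\{3,4\}$, $0<\epsilon\le\epsilon_0$ and $D\ge1/\epsilon$, there are pairs $(p_0^U,p_1^U)$, $U\in\mathcal U$, with EOT plans $\pi^U$, such that:*

*(a) Every pair is $K$-light and satisfies the assumptions of Proposition 3.1.*

*(b) For every $\tau\ge D^{-c\ell_K}$, there are oracles of tolerance $\tau$ for these pairs against which every learner making at most $e^{\sqrt D/10}$ queries has*
$$\mathrm{KL}(\pi^U\|p_0^U\widehat\pi)\ge\epsilon^{-1/3}\qquad\text{and}\qquad\mathrm{TV}(\pi^U,p_0^U\widehat\pi)\ge\epsilon^{1/10},$$
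*with probability at least $0.99$ over $U$ and the learner's randomness.*

Take $K=3$ and $\epsilon=1/D$. With $D^7$ samples, the empirical risk minimizer has expected error $O(D^{-1/2})$. Every SQ learner with polynomially many queries of inverse-polynomial tolerance has error at least $D^{1/3}$ on most pairs. If it outputs a LightSB parameter $\theta$, with any number of components, then $\mathcal L(\theta)-\min_{\Theta_3}\mathcal L\ge D^{1/3}$. The optimization error therefore diverges while the other two errors vanish.

Alternatively, fix $\epsilon$ and let $D\to\infty$. The theorem then excludes learning to KL error $1$ with query count and inverse tolerance at most $f(\epsilon)D^C$, for any function $f$.

### 3.2 Flows That No Polynomial Can Follow

Consider concave quadratics $q_0=0,q_1,\dots,q_{K-1}$ on $\mathbb R^2$. Put $\eta=\epsilon^{1/4}$ and
$$\alpha_k=e^{\eta q_k(0)/\epsilon},\qquad r_k=\eta\nabla q_k(0),\qquad S_k=I+\eta\nabla^2q_k.\tag{3}$$
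The kernel (1) then selects $k$ with probability proportional to $\exp(q_k(x)/\eta^3)$ and samples from $\mathcal N(x+\eta\nabla q_k(x),\epsilon S_k)$. For small $\epsilon$, this is essentially one ascent step for $\max_kq_k$. Component $0$ acts as the Wiener prior.

The function $\max_kq_k$ increases along this flow, so its expectation detects the motion. We want every nonconstant low-degree polynomial to increase at some points and decrease at others. A suitable source can then balance the two effects.

Write $z=(a,t)$. Let $\mathcal P_m$ be the space of polynomials $F=\sum_{i+j\le m}F_{ij}t^ia^j$. Given positive weights $\omega_{ij}$, put
$$\|F\|_\omega=\max_{i+j\le m}\omega_{ij}|F_{ij}|,\qquad e(z)=\sum_{i+j\le m}\frac{|t|^i|a|^j}{\omega_{ij}},$$
so that $|F(z)|\le e(z)\|F\|_\omega$. Let $\mathcal R=\{|a|\le m,\ 1/m\le|t|\le m\}$.

**Definition 3.3.** An *$(m,B)$-configuration with $K$ pieces* consists of concave quadratics $q_0=0,q_1,\dots,q_{K-1}$ with coefficients in $[-B,B]$, a finite set $Z\subset[-1,1]^2$, and weights $\omega$. The weights satisfy $\omega_{00}=1$, and the ratios $\omega_{i+1,j}/\omega_{ij}$ and $\omega_{i,j+1}/\omega_{ij}$ lie in $[1/B,1]$. In addition:

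- **(C1)** At each $z\in Z\cup\mathcal R$, one piece $q_{k(z)}$ exceeds all others by at least $1/B$. On $\mathcal R$ we have $k(z)=0$.
- **(C2)** The velocity $V(z)=\nabla q_{k(z)}(z)$ has norm at least $1/B$ on $Z$.
- **(C3)** For each $F\in\mathcal P_m$ with $F(0)=0$, some $z\in Z$ satisfies $\langle V(z),\nabla F(z)\rangle\ge e(z)\|F\|_\omega/B$.

**Proposition 3.4 (Configurations with few pieces).** *For every $m\ge16$, there is an $(m,2^{120m^2})$-configuration with three pieces and an $(m,2^{180m})$-configuration with four pieces.*

The three-piece example is
$$q_0=0,\qquad q_1=\sigma-\tfrac12t^2+b^2a,\qquad q_2=\sigma-\tfrac12t^2+bt-b^2a,\tag{4}$$
with small $\sigma,b>0$. It has two parallel ridges, $t=0$ and $t=b$, along which mass drifts in opposite directions. For each polynomial, we find a scale at which one monomial dominates its gradient. We then exploit the parity of that monomial.

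### 3.3 From a Configuration to a Bridge

**Proposition 3.5 (Exact moment matching).** *There is an absolute constant $m_0$ with the following property. Take an $(m,B)$-configuration with at most four pieces, where $m\ge m_0$ and $B\ge2^m$, and let $\epsilon\le B^{-100}$. Then the parameter $\theta$ in (3) lies in $\Theta_K$. Moreover, there is a finite Gaussian mixture $A_0$ on $\mathbb R^2$ such that $X\sim A_0$, $Y\sim\pi_\theta(\cdot|X)$ and the density $A_1$ of $Y$ satisfy:*

*(i) For $i=0,1$, the moments of $A_i$ up to degree $m$ equal those of $\gamma_i=\mathcal N(0,(1+(i+1)\epsilon)I)$.*

*(ii) $\int A_i^2/\gamma_i\le\epsilon^{-2}$.*

*(iii) With probability at least $B^{-7}/2$, we have $\eta/(2B)\le\|Y-X\|\le1$.*

The bridge between $\gamma_0$ and $\gamma_1$ is plain Brownian motion. By (i), low-order moments cannot distinguish our bridge from it. By (iii), our bridge moves some mass much farther than the noise scale $\sqrt\epsilon=\eta^2$. Theorem 3.2 follows by placing this example in a random plane of $\mathbb R^D$.

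**Relation to prior work.** Hiding a moment-matching distribution in a random subspace, and using Gauss–Hermite quadrature to build it, are ideas of Diakonikolas, Kane & Stewart (2017). Obtaining moment matching by convex duality is also an established technique (Diakonikolas et al., 2021).

Condition (C3) resembles lower bounds for sign-representing an intersection of two halfspaces (Minsky & Papert, 1969; O'Donnell & Servedio, 2010; Sherstov, 2013). These inspired our parity argument. Selecting a dominant monomial by a comparison sequence is a device from Wiman–Valiron theory (Hayman, 1974).

The new ingredients are Propositions 3.4 and 3.5. They let the number of matched moments grow while the number of components stays at three.

## 4 Related Work

**Guarantees for potential-based solvers.** Puchkin et al. (2026) obtain rates close to $1/N$ for the empirical risk minimizer, with an Ornstein–Uhlenbeck prior and small approximation error. Patarusau et al. (2026) study approximation and estimation for low-dimensional data. Huang (2026) proves the approximation rate $K^{-1/D}\log^2K$ for Gaussian mixture marginals, and points out that it concerns the global optimum. These results address the approximation and statistical errors, while ours addresses the optimization error.

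**Gaussian mixtures.** Diakonikolas et al. (2017) prove an SQ lower bound of $D^{\Omega(K)}$ for mixtures of $K$ Gaussians. Bruna et al. (2021) and Gupte et al. (2022) prove hardness under lattice assumptions. These bounds are superpolynomial only when $K$ grows, as they must be in view of Moitra & Valiant (2010). For a point source at the origin, LightSB is exactly Gaussian mixture estimation. Theorem 3.2 shows that a general source changes the problem: no exponent depending only on $K$ is possible.

**Computational gaps in optimal transport.** Niles-Weed & Rigollet (2022) give an SQ lower bound for estimating Wasserstein distances in a spiked model. Divol, Niles-Weed & Pooladian (2022) derive hardness of estimating spiked transport maps from lattice problems. In both works the hidden profile ranges over a nonparametric class. Our potentials have three Gaussian components.

**Lyapunov functions.** Condition (C3) excludes a low-degree polynomial Lyapunov function for a piecewise affine gradient flow. For switched linear systems, it is known that the required degree is unbounded (Mason et al., 2006; Ahmadi & Jungers, 2016).

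## 5 Discussion

**Potential impact.** Within the SQ model, an efficient version of the LightSB guarantee needs more than correct specification, few components and well-conditioned covariances. Overparameterization does not help, and neither does a neural model. Natural further assumptions are regularity of the source, large noise, or diagonal true covariances.

**Why three components appear.** Suppose one component is the prior and there is just one other. Then $\pi_\theta(y|x)\propto\mathcal N(y|x,\epsilon I)(1+e^{u(y)})$ for a quadratic $u$. Relative to the prior, the conditional mean of $u$ increases by $\mathrm{Cov}(u,e^u)/\mathbb E(1+e^u)$, where moments are taken under $\mathcal N(x,\epsilon I)$. This is positive unless $u$ is constant, so moments of degree at most two detect the motion. Three components are therefore minimal for constructions of our type.

Limitations are discussed in Appendix B.

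## References

- A. A. Ahmadi, R. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems*, 2016.
- M. Belkin, K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.
- J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
- I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- V. Divol, J. Niles-Weed, A.-A. Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722, 2022.
- A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.
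- N. Gushchin et al. Building the bridge of Schrödinger: a continuous entropic optimal transport benchmark. *NeurIPS*, 2023.
- W. K. Hayman. The local growth of power series: a survey of the Wiman–Valiron method. *Canadian Mathematical Bulletin*, 1974.
- H. Huang. When are lifted Schrödinger bridges between Gaussian mixtures optimal? Sharp asymptotics and two-sided bounds. arXiv:2612.19588, 2026.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.
- A. Korotin, N. Gushchin, E. Burnaev. Light Schrödinger bridge. *ICLR*, 2024. arXiv:2310.01174.
- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *DCDS*, 2014.
- P. Mason, U. Boscain, Y. Chitour. Common polynomial Lyapunov functions for linear switched systems. *SIAM Journal on Control and Optimization*, 2006.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
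- M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
- A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.
- J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- R. O'Donnell, R. Servedio. New degree bounds for polynomial threshold functions. *Combinatorica*, 2010.
- A. Patarusau, N. Puchkin, K. Yakovlev. On approximation and estimation of Schrödinger potentials in a low-dimensional data model. arXiv:2611.36333, 2026.
- N. Puchkin, D. Suchkov, A. Naumov, D. Belomestny. Tight bounds for Schrödinger potential estimation in unpaired data translation. *ICLR*, 2026. arXiv:2508.07392.
- A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 2013.

## A Proofs

### A.1 Proof of Proposition 3.1

Let $\Phi(x)=(1,x,xx^\top)$, so that $\mathbb E_{p_i}\|\Phi\|^2\le CD^2$. Up to additive constants independent of $\theta$, both $\log c_\theta$ and $\log v_\theta$ have the form $\log\sum_k\exp\langle w_k,\Phi(x)\rangle$. On $\Theta_K$ we have $\|w_k\|\le CD/\epsilon$.

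We use the vector-contraction inequality of Maurer (2016). For a $1$-Lipschitz function $H:\mathbb R^K\to\mathbb R$, a class of maps $f$ into $\mathbb R^K$, and independent random signs $s_n,s_{nk}$, it states that
$$\mathbb E\sup_f\sum_ns_nH(f(x_n))\le\sqrt2\,\mathbb E\sup_f\sum_{n,k}s_{nk}f_k(x_n).$$
Log-sum-exp is $1$-Lipschitz. Hence the Rademacher complexity of $\{\log c_\theta\}$ is at most
$$\sqrt2K\cdot\frac{CD}{\epsilon}\cdot\mathbb E\Big\|\frac1N\sum_ns_n\Phi(x_n)\Big\|\le\frac{CKD^2}{\epsilon\sqrt N}.$$
The same bound holds for $\{\log v_\theta\}$ with $M$ in place of $N$.

Let $\theta^*$ be the true parameter. By (2) and $\widehat{\mathcal L}(\widehat\theta)\le\widehat{\mathcal L}(\theta^*)$,
$$\mathbb E\,\mathrm{KL}(\pi^*\|\pi_{\widehat\theta})=\mathbb E\big[\mathcal L(\widehat\theta)-\widehat{\mathcal L}(\theta^*)\big]\le\mathbb E\sup_{\Theta_K}(\mathcal L-\widehat{\mathcal L}).$$
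Symmetrization completes the proof. ∎

### A.2 Proof of Proposition 3.4

**Stage 1: the construction.** Put $Q=32$, $\kappa=Q^{-m}$ and $\sigma=Q^{-3m}$. Choose
$$(b,\lambda)=(\sigma^{2m},\ \sigma^{2m+2})\ \text{ if }K=3,\qquad(b,\lambda)=(\sigma^3,\ \sigma^2)\ \text{ if }K=4.$$
Let $B=b^{-4}$, which gives the two values in the statement. Take $q_0,q_1,q_2$ from (4). If $K=4$, add
$$q_3=\sigma+t-a-4m^3t^2 .$$
For $0\le i,j\le m$, define
$$t_i=\lambda Q^{2i},\qquad a_j=\sigma Q^{2j},\qquad\omega_{ij}=\lambda^i\sigma^jQ^{i^2+j^2}.$$
Let $Z$ consist of all points $(\pm a_j,\pm t_i)$, with independent signs, together with $(a_j,0)$ and $(a_j,b)$.

The ratios of neighboring weights are $\lambda Q^{2i+1}$ and $\sigma Q^{2j+1}$, which lie in $[1/B,1]$. In both cases,
$$\sigma\le a_j\le\kappa,\qquad|t|\le\kappa\sigma\ \text{ on }Z,\qquad b^2\le\sigma\lambda .$$
Furthermore, $t_i\le\kappa ba_j$ if $K=3$, and $b\le\sigma t_i$ if $K=4$.

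**Stage 2: conditions (C1) and (C2).** On $\mathcal R$,
$$q_1,q_2\le\sigma+2mb-\frac1{2m^2}\le-\frac1{4m^2},\qquad q_3\le\sigma-2m .$$
So $q_0$ is largest there, with the required margin.

On $Z$, we have $|q_1-\sigma|\le\sigma/4$, $|q_2-\sigma|\le\sigma/4$ and $|q_3-\sigma+a|\le\sigma/4$. Thus $q_1,q_2\ge q_0+3\sigma/4$. When $q_3$ is present, it lies at least $\sigma/2$ above both $q_1$ and $q_2$ if $a<0$, and at least $\sigma/2$ below both if $a>0$.

It remains to consider $q_1-q_2=b(2ba-t)$. This is positive at $(a_j,0)$ and negative at $(a_j,b)$. At $(\pm a_j,\pm t_i)$, it has the sign of $a$ if $K=3$ and the sign of $-t$ if $K=4$. Its modulus is at least $b^3$ at all these points. This proves (C1) and gives the velocities $V=(V_a,V_t)$:

| Point | $K=3$ | $K=4$ |
|---|---|---|
| $(a_j,0)$ | $(b^2,0)$ | $(b^2,0)$ |
| $(a_j,b)$ | $(-b^2,0)$ | $(-b^2,0)$ |
| $(a_j,t)$, $t=-t_i$ | $(b^2,-t)$ | $(b^2,-t)$ |
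| $(a_j,t)$, $t=t_i$ | $(b^2,-t)$ | $(-b^2,b-t)$ |
| $(-a_j,t)$, $t=\pm t_i$ | $(-b^2,b-t)$ | $(-1,1-8m^3t)$ |

Condition (C2) follows. We also read off two facts, valid for both values of $K$:

- **(V1)** At $(a_j,\pm t_i)$, the coordinate $V_t$ has the sign of $-t$, $|V_t|\ge\lambda/2$, and $|V_a|=b^2$.
- **(V2)** At $(-a_j,\pm t_i)$, we have $V_t\ge b/2$ and $|V_a|\le2V_t$.

**Stage 3: dominant monomials.** Fix $(i,j)$ with $i+j\le m$, and put $W=Q^{i^2+j^2}$. At $z=(\pm a_j,\pm t_i)$,
$$\frac{|t|^{i'}|a|^{j'}}{\omega_{i'j'}}=W\,Q^{-(i-i')^2-(j-j')^2}.$$
The sum of $Q^{-u^2-v^2}$ over $(u,v)\in\mathbb Z^2\setminus\{0\}$ is less than $1/7$. Hence, for all $G\in\mathcal P_m$ with $\|G\|_\omega\le1$,
$$|G(z)-G_{ij}t^ia^j|\le\tfrac17W,\qquad|G_{ij}t^ia^j|=\omega_{ij}|G_{ij}|\,W,\qquad e(z)\le\tfrac87W.\tag{5}$$

Let $\Gamma=\max(1,b/\lambda)^m$. It equals $1/b$ for $K=3$ and $1$ for $K=4$, and in both cases $\Gamma\lambda=\sigma^2$. When $i=0$, comparison with the point $(a_j,t_0)$ gives $e(z)\le\frac87\Gamma W$ at $z=(a_j,0)$ and $z=(a_j,b)$.

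**Stage 4: condition (C3).** Let $F\ne0$ with $F(0)=0$. Define
$$g=\partial_tF,\qquad h(a)=\partial_aF(a,0),\qquad\rho=\partial_aF-h,$$
and normalize so that $\max(\|g\|_\omega,\|h\|_\omega)=1$. The weights decrease in each index, so $\|F\|_\omega\le1$. Also $\rho_{i+1,j-1}=jg_{ij}/(i+1)$, which gives $\|\rho\|_\omega\le m(\lambda/\sigma)Q^{2m}$.

Choose $(i,j)$ at which the maximum $1$ is attained, and define $W$ accordingly. At all the points considered in Stage 3,
$$|\rho(z)|\le\tfrac87\Gamma W\,m(\lambda/\sigma)Q^{2m}=\tfrac87m\kappa W\le\tfrac1{14}W .$$
We now bound $\langle V,\nabla F\rangle=V_tg+V_a(h+\rho)$ from below at a suitable point.

*Case 1: the maximum is attained by $h$.* Then $i=0$, and (5) gives $|h(a_j)|\ge\frac67W$. Take $z=(a_j,0)$ if $h(a_j)>0$, and $z=(a_j,b)$ otherwise. Then
$$\langle V,\nabla F\rangle\ge b^2\big(\tfrac67-\tfrac1{14}\big)W .$$

*Case 2: it is attained by $g$, with $i$ even.* By (5), $g$ has the same sign at both points $(a_j,\pm t_i)$, and its modulus is at least $\frac67W$. By (V1), $V_tg>0$ at one of them. At that point,
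$$\langle V,\nabla F\rangle\ge\tfrac37\lambda W-b^2\big(\tfrac87+\tfrac1{14}\big)W .$$

*Case 3: it is attained by $g$, with $i$ odd.* By (5), $g\ge\frac67W$ at one of the points $(-a_j,\pm t_i)$. Since $h$ contains no monomial $t^ia^j$, (5) also gives $|h|\le\frac17W$ there. By (V2),
$$\langle V,\nabla F\rangle\ge V_t\big(\tfrac67-\tfrac27-\tfrac17\big)W\ge\tfrac3{14}bW .$$

In each case the bound is at least $b^2W/2$. On the other hand, $e(z)/B\le\frac87b^3W\le b^2W/2$. This proves (C3). ∎

### A.3 Proof of Proposition 3.5

Throughout, $\eta\le B^{-25}$, and $m_0$ is large enough that $Cm^2\le2^m\le B$ for the absolute constants $C$ that occur. Since $\|\nabla q_k(0)\|\le2B$ and $-3BI\preceq\nabla^2q_k\preceq0$, we have $\theta\in\Theta_K$.

For $z\in Z\cup\mathcal R$ and independent standard Gaussian vectors $\xi,\xi'\in\mathbb R^2$, put
$$X=z+\eta^2\xi,\qquad Y_k=X+\eta\nabla q_k(X)+\eta^2S_k^{1/2}\xi' .$$
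Given $X$, draw a label $J$, independently of $\xi'$, with $\mathbb P(J=k|X)\propto\exp(q_k(X)/\eta^3)$. Then $Y=Y_J$ has law $\pi_\theta(\cdot|X)$, while $Y_0$ is a step of the prior. Define the linear functional
$$\Delta_z(F)=\mathbb EF(Y)-\mathbb EF(Y_0).$$
In Stages 1 and 2, let $F\in\mathcal P_m$ satisfy $F(0)=0$ and $\|F\|_\omega=1$.

**Stage 1: the label is almost deterministic.** If $\|\xi\|\le1/\eta$, then $|q_k(X)-q_k(z)|\le CmB\eta\le1/(4B)$ for all $k$. By (C1),
$$\mathbb P(J\ne k(z))\le e^{-1/(2\eta^2)}+3e^{-1/(2B\eta^3)}\le e^{-4/\eta}.$$
We have $|F(y)|\le e(y)\le(1+2B\|y\|)^m$ and $\|Y_k\|\le2m+\|\xi\|+\|\xi'\|$. So $\max_k|F(Y_k)|$ has $L^2$ norm at most $(CmB)^m\le B^{2m}$. By Cauchy–Schwarz,
$$|\mathbb EF(Y)-\mathbb EF(Y_{k(z)})|\le2B^{2m}e^{-2/\eta}\le e^{-1/\eta}.\tag{6}$$
In particular, $|\Delta_z(F)|\le e^{-1/\eta}$ for $z\in\mathcal R$.

**Stage 2: first-order expansion.** Let $z\in Z$ and $k\in\{0,k(z)\}$. Put
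$$d=Y_k-z=\eta\nabla q_k(z)+\eta^2(S_k\xi+S_k^{1/2}\xi').$$
Each partial derivative has operator norm at most $mB$ on $(\mathcal P_m,\|\cdot\|_\omega)$. Since $\|\nabla q_k(z)\|\le6B$, the operator $\langle d,\nabla\rangle$ has norm at most
$$u=2mB\|d\|\le12mB^2\eta\,(1+\|\xi\|+\|\xi'\|).$$
Taylor's formula gives
$$|F(z+d)-F(z)-\langle d,\nabla F(z)\rangle|\le e(z)\,u^2e^u,$$
and $\mathbb E\,u^2e^u\le Cm^2B^4\eta^2\le B^5\eta^2/2$. Subtracting the expansions for the two values of $k$ and using (6), we obtain
$$\Delta_z(F)\ge\eta\langle V(z),\nabla F(z)\rangle-B^5\eta^2e(z)-e^{-1/\eta}.$$
Since $e(z)\ge1$, the point $z$ supplied by (C3) satisfies
$$\Delta_z(F)\ge\eta/(2B).\tag{7}$$

**Stage 3: completion to Gaussian moments.** Let $n\in\{m+1,m+2\}$ be even. Let $H_i$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. The zeros $x$ of $H_n$ satisfy
$$\sqrt{2/n}\le|x|\le2\sqrt n .$$
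The upper bound follows from the Jacobi matrix, whose off-diagonal entries are $\sqrt1,\dots,\sqrt{n-1}$. For the lower bound, $H_n(x)/H_n(0)=1-nx^2/2+\cdots$, so the inverse squares of the positive zeros sum to $n/2$.

Hence the $n\times n$ Gauss–Hermite grid $\mathcal G$ lies in $\mathcal R$. Its weights $w_\nu$ are positive. The quadrature is exact for $\mathcal N(0,I)$ on polynomials of degree at most $2n-1$ in each variable.

Let $\mathcal K(z,\nu)=\prod_{l=1}^2\sum_{i<n}H_i(z_l)H_i(\nu_l)$ be the reproducing kernel. For $|x|\le2\sqrt n$, Mehler's formula gives
$$\sum_{i<n}H_i(x)^2\le2^{n-1}\sum_{i\ge0}2^{-i}H_i(x)^2=\frac{2^n}{\sqrt3}\,e^{x^2/3}\le8^n .$$
Thus $|\mathcal K|\le64^n$ on $Z\times\mathcal G$. Put $\beta=64^{-n}\ge B^{-7}$. For $z\in Z$, define the nonnegative measure
$$\mu_z=\beta\,\delta_z+\sum_{\nu\in\mathcal G}w_\nu\big(1-\beta\mathcal K(z,\nu)\big)\delta_\nu .$$
For $F\in\mathcal P_m$, exactness gives $\sum_\nu w_\nu\mathcal K(z,\nu)F(\nu)=F(z)$. So $\mu_z$ is a probability measure with the moments of $\mathcal N(0,I)$ up to degree $m$.

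**Stage 4: separation.** On $\{F\in\mathcal P_m:F(0)=0\}$, consider the linear functionals
$$\Psi_z(F)=\int\Delta_{z'}(F)\,\mu_z(dz'),\qquad z\in Z.$$
By (6) and (7), for each $F$ of norm one there is a $z$ with
$$\Psi_z(F)\ge\frac{\beta\eta}{2B}-e^{-1/\eta}>0 .$$
If $0$ were outside the convex hull of the $\Psi_z$, separation would give an $F$ with $\Psi_z(F)<0$ for all $z$, a contradiction. So some convex combination $\mu$ of the $\mu_z$ satisfies $\int\Delta_{z'}(F)\,\mu(dz')=0$ on this space. The identity is trivial for constants, so it holds on all of $\mathcal P_m$.

Set $A_0=\mu*\mathcal N(0,\epsilon I)$. Then $A_1$ has the same moments up to degree $m$ as $\mu*\mathcal N(0,2\epsilon I)$. Since $\mu$ has standard Gaussian moments up to degree $m$, (i) follows.

**Stage 5: claims (ii) and (iii).** Each $A_i$ is a mixture of Gaussians with covariances at least $\epsilon I/2$, so $A_i\le1/(\pi\epsilon)$. Also $1/\gamma_i(y)\le4\pi e^{\|y\|^2/2}$. For $z\sim\mu$,
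$$\|X\|,\|Y\|\le1+\sqrt{8n}+\eta^2(\|\xi\|+\|\xi'\|).$$
Therefore
$$\int A_i^2/\gamma_i\le\frac4\epsilon\,\mathbb E_{A_i}e^{\|y\|^2/2}\le\frac{8e^{10n}}{\epsilon}\le\epsilon^{-2},$$
where the last step uses $1/\epsilon\ge2^{100m}$. This is (ii).

Finally, $\mu(Z)=\beta$. Given $z\in Z$, the event $\{J=k(z),\ \|\xi\|\le3,\ \|\xi'\|\le3\}$ has probability at least $1/2$. On this event, $\|Y-X-\eta V(z)\|\le6\eta^2$. Since $1/B\le\|V(z)\|\le6B$, (iii) follows. ∎

### A.4 Proof of Theorem 3.2

Put
$$m=\Big\lfloor\sqrt{\log_2(1/\epsilon)/12000}\Big\rfloor\ \text{ if }K=3,\qquad m=\big\lfloor\log_2(1/\epsilon)/18000\big\rfloor\ \text{ if }K=4.$$
For small $\epsilon_0$, we have $m\ge\max(m_0,24)$. Proposition 3.4 gives a configuration with $2^m\le B\le\epsilon^{-1/100}$, so Proposition 3.5 applies. It suffices to prove the theorem for $\tau\ge D^{-m/16}$. From now on, $\gamma_i$ denotes the Gaussian of Proposition 3.5(i) in dimension $D$.

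**Stage 1: the instances.** For $U\in\mathcal U$, let $p_i^U$ be the law under which $U^\top x\sim A_i$, and the component orthogonal to $U$ is independent and distributed as under $\gamma_i$. Define
$$\theta^U=\{\alpha_k,\ Ur_k,\ I+U(S_k-I)U^\top\}_k\in\Theta_K .$$
By (1), this kernel acts as $\pi_\theta$ on the plane and adds independent Gaussian noise of variance $\epsilon$ in each orthogonal direction. So $\pi^U=p_0^U\,\pi_{\theta^U}(\cdot|\cdot)$ has second marginal $p_1^U$.

This plan is optimal, as in Gushchin et al. (2023, Theorem 3.2). Indeed, both marginals have bounded densities and finite second moments, hence finite entropies. The functions $\log c_{\theta^U}$ and $\log v_{\theta^U}$ grow at most quadratically. By (1), the EOT objective of any coupling $\pi$ therefore equals $\epsilon\,\mathrm{KL}(\pi\|\pi^U)$ plus a finite constant.

The fourth moments of $p_i^U$ equal those of $\gamma_i$, so $\mathbb E_{p_i^U}\|x\|^4\le4D^2$. This proves (a).

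**Stage 2: one query exposes few planes.** For a unit vector $w$ and uniform $U$, the variable $\|U^\top w\|^2$ has law $\mathrm{Beta}(1,(D-2)/2)$. Its tail at $s^2\le 1$ is $(1-s^2)^{(D-2)/2}$, so for all $s\ge0$,
$$\mathbb P(\|U^\top w\|\ge s)\le e^{-Ds^2/4}.\tag{8}$$
Call $U,U'$ *close* if $\|U^\top U'\|_{\rm op}>D^{-1/4}$. Applying (8) to both columns of $U'$, we see that the frames close to $U'$ have measure at most $2e^{-\sqrt D/8}$.

Fix a query $(i,\psi)$. Then $\|\psi\|_{L^2(\gamma_i)}\le3$. Put $\varphi_U=p_i^U/\gamma_i-1$, which is a fixed function of $U^\top x$. By Proposition 3.5, its Hermite expansion contains only degrees greater than $m$, and $\|\varphi_U\|_{L^2(\gamma_i)}\le1/\epsilon\le D$. Its part of degree $l$ corresponds isometrically to a symmetric tensor $U^{\otimes l}T_l$, where $T_l$ does not depend on $U$. So if $U,U'$ are not close,
$$|\langle\varphi_U,\varphi_{U'}\rangle|=\Big|\sum_{l>m}\big\langle T_l,(U^\top U')^{\otimes l}T_l\big\rangle\Big|\le D^{2-m/4}.$$

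Say that the query *exposes* $U$ if $|\mathbb E_{p_i^U}\psi-\mathbb E_{\gamma_i}\psi|=|\langle\varphi_U,\psi\rangle|>\tau$. Suppose it exposes frames $U_1,\dots,U_L$, no two of which are close. With suitable signs, Cauchy–Schwarz gives
$$\tau^2<9\,\Big\|\frac1L\sum_j\pm\varphi_{U_j}\Big\|^2\le9D^2\big(L^{-1}+D^{-m/4}\big).$$
If $L\ge D^{m/4}$, the right side is at most $18D^{2-m/4}\le D^{-m/8}\le\tau^2$, a contradiction. A maximal such family thus has fewer than $D^{m/4}$ members, and every exposed frame is close to one of them. The exposed frames have measure at most $2D^{m/4}e^{-\sqrt D/8}$.

**Stage 3: the output rarely depends on the plane.** Let the oracle return $\mathbb E_{\gamma_i}\psi$ whenever this is a valid answer, and the exact expectation otherwise. Fix the learner's random seed and run it on the Gaussian answers. This produces at most $e^{\sqrt D/10}$ queries and a kernel $\widehat\pi$, all independent of $U$.

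The actual run is identical unless one of these queries exposes $U$. That has probability at most
$$2D^{m/4}e^{-\sqrt D/40}\le1/200,$$
because $m\le\log_2D$ and $D\ge1/\epsilon_0$.

**Stage 4: a fixed kernel fails for most planes.** Define
$$E_U=\big\{(x,y):\ \|U^\top(y-x)\|\ge\eta/(2B),\ \ \|y-x\|^2\le3\epsilon D\big\}.$$
Under $\pi^U$, the orthogonal displacement is independent of the planar one. By Markov's inequality, its squared norm is at most $2\epsilon D$ with probability at least $1/2$. Since $\epsilon D\ge1$, Proposition 3.5(iii) yields
$$\pi^U(E_U)\ge B^{-7}/4\ge\epsilon^{0.07}/4 .$$

For fixed $(x,y)$, inequality (8) gives $\mathbb P_U((x,y)\in E_U)\le e^{-\Lambda}$, where
$$\Lambda=\frac{1}{48B^2\eta^2}\ge\frac{\epsilon^{-0.48}}{48}.$$
By Fubini and Markov, $(\gamma_0\widehat\pi)(E_U)\le e^{-\Lambda/2}$ outside a set of $U$ of measure at most $e^{-\Lambda/2}\le1/200$. For the remaining $U$, Cauchy–Schwarz and Proposition 3.5(ii) give
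$$(p_0^U\widehat\pi)(E_U)\le\epsilon^{-1}e^{-\Lambda/4}\le e^{-\Lambda/5}.$$
Apply data processing to the indicator of $E_U$. For small $\epsilon_0$,
$$\mathrm{KL}(\pi^U\|p_0^U\widehat\pi)\ge\frac{\epsilon^{0.07}}4\cdot\frac\Lambda5-\log2\ge\frac{\epsilon^{-0.41}}{960}-\log2\ge\epsilon^{-1/3},$$
$$\mathrm{TV}(\pi^U,p_0^U\widehat\pi)\ge\frac{\epsilon^{0.07}}4-e^{-\Lambda/5}\ge\epsilon^{1/10}.$$
The two exceptional events have total probability at most $0.01$. Averaging over the seed proves (b). ∎

## B Limitations

1. The lower bound concerns SQ learners. It does not formally cover algorithms that exploit individual samples, such as minibatch Sinkhorn or exact stochastic gradient descent with small batches.
2. The source is a specially chosen Gaussian mixture, accessible only through queries. Its explicit description would reveal the hidden plane. We make no claim for Gaussian or log-concave sources.
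3. The true covariances are rank-one perturbations of the identity. The theorem applies to learners that fit diagonal models, but it leaves open the case where the true covariances are diagonal. The general two-component case is also open.
4. The constants $c$ and $\epsilon_0$ are very small. The theorem limits possible general guarantees and makes no prediction about the experiments of Korotin et al. (2024). We do not know whether the exponents $\ell_3$ and $\ell_4$ are optimal.
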